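# The Query Complexity of Truncated Regression from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In truncated linear regression, a response $y=w^Tx+\mathcal N(0,1)$ is recorded only when it lies in a set $S\subseteq\mathbb R$. Daskalakis, Gouleakis, Tzamos and Zampetakis estimate $w\in\mathbb R^k$ from $n$ such samples using a membership oracle for $S$, which they call at least once per sample. We determine how far the number of calls can be reduced. We keep their hypotheses: fixed covariates with entries bounded by $B$ and second-moment matrix at least the identity, $\|w\|_2\le C$, and survival probability $a$ in an averaged sense. For $B\ge4$, $C\ge1$, $a\le1/5$, $\varepsilon\le1/24$, and $n$ above a fixed polynomial in $Bk/(a\varepsilon)$, the number of calls needed for $\ell_2$ error $\varepsilon$ is
$$\Theta\left(\frac1{a^2\varepsilon^2}\cdot\min\left\{k,\ 1+BC\sqrt{\frac{k}{\log n}}\right\}\right).$$
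With the other parameters constant and $n$ a large enough power of $k$, this is $\Theta(\sqrt{k/\log k})$.

The lower bound applies to adaptive algorithms with unlimited computation, for all $n\ge B^2k\log(2k)$. The matching algorithm runs in polynomial time for every measurable $S$. When $n$ is only nearly linear in $k$, we match the lower bound up to logarithmic factors and a power of $1/a$.

## 1 Introduction

Correcting for truncation requires some knowledge of the rule that discarded the data. Algorithmic work usually supplies this knowledge as a *membership oracle*, which reports whether a given value would have been recorded. A call may stand for an experiment, such as passing an artificial signal through a detection pipeline. It is therefore natural to count calls separately from samples.

We study this resource in the truncated linear regression model of Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ19]. The covariates $x^{(1)},\dots,x^{(n)}\in\mathbb R^k$ are arbitrary. The response $y^{(i)}$ is drawn from $\mathcal N(w^{*T}x^{(i)},1)$ conditioned on a measurable set $S$. Besides the bounds $\|x^{(i)}\|_\infty\le B$ and $\|w^*\|_2\le C$, there are two assumptions.

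- **Assumption I:** in every direction, a weighted geometric mean of the survival probabilities is at least $a$.
- **Assumption II:** the covariates have second moment at least $1$ in every direction, and no single covariate dominates.

The estimator of [DGTZ19] runs rejection sampling in each of its $n$ steps, so it makes at least $n$ oracle calls. Polynomial running time is proved there when $S$ is an explicitly given union of intervals. In the other direction, estimation with no calls at all is impossible for arbitrary $S$ [DGTZ18]. These results leave open whether the number of calls must grow with the dimension, and whether additional samples can replace calls.

We answer both questions. Let $R=BC\sqrt k$, which bounds the means $|w^{*T}x^{(i)}|$, and let
$$m^*=\min\{k,\ 1+R/\sqrt{\log n}\}.$$
For $B\ge4$, $C\ge1$, $a\le1/5$ and $\varepsilon\le1/24$, we prove the following.

1. If $n\ge B^2k\log(2k)$, then every estimator with error $\varepsilon$ needs $\Omega(m^*/(a^2\varepsilon^2))$ calls (Theorem 1).
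2. If $n$ exceeds a fixed polynomial in $Bk/(a\varepsilon)$, then $O(m^*/(a^2\varepsilon^2))$ calls and polynomial time suffice (Theorem 2).
3. With only $\tilde O(B^2k/(a^2\varepsilon^2))$ samples, polynomial time and the smaller of $O(k/(a^2\varepsilon^2))$ and $\mathrm{poly}(1/a)\,R\log R/\varepsilon^2$ calls suffice (Theorem 3).

Thus a stronger signal makes the problem harder: the number of calls grows linearly with the range of the means, until it reaches order $k/(a^2\varepsilon^2)$. Samples can replace calls, but only at the rate $1/\sqrt{\log n}$. For constant $a,\varepsilon,B,C$, a dimension-free number of calls is possible with $e^{\Theta(k)}$ samples and not with $e^{o(k)}$.

The degree of the polynomial in the second result is large, and we have not optimized it. Between the sample sizes of the third and second results, our bounds differ by a factor $O(a^{-7}\log^{3/2}n)$.

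Sections 2 and 3 give the preliminaries and the model. Section 4 proves the lower bound and Section 5 the upper bounds. The proofs of the lemmas are in Appendix A.

### 1.1 Overview of the Techniques

For the lower bound we place the means in about $m^*$ clusters, at distance $\Theta(\sqrt{\log n})$ from each other. At this distance no response is likely to reach a foreign cluster. Each cluster is shifted by a hidden $\pm\Theta(\varepsilon)$. Near each cluster, $S$ is a fine random subset of an interval of length $\Theta(a)$, whose density is tilted to cancel the shift. The samples then reveal almost nothing about the shifts, and an oracle call reveals only $O(a^2\varepsilon^2)$ bits.

The upper bound shows that this is the only obstruction. We first prove that the samples alone locate $w^*$ near an affine subspace of dimension $O(m^*)$. Given two responses as an unordered pair, their order follows a logistic model that does not involve $S$. Such comparisons link samples whose means are within $c\sqrt{\log n}$ of each other. Consequently the Hessian of the logistic loss has only $O(m^*)$ small eigenvalues.

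We then search this subspace by stochastic approximation. Rejection sampling is too expensive for this purpose. For an interval of length $a$, it spends about $1/a$ calls on a step that carries information $a^2$. We instead compare a response with a point of $S$ found at a random scale around it. This costs two calls in expectation. It pulls the iterate toward the truth with strength $\Omega(a^2)$ from any distance, so no projection set is needed.

### 1.2 Further Related Work

The closest lower bound is Theorem 2 of [DGTZ18], for a univariate Gaussian and no oracle. The idea of hiding a shift in a fine random set comes from there. Short intervals are the usual hard case for the dependence on $a$; see for example the sample lower bound in [VW26, Lemma 4.4]. We know of no earlier lower bound on oracle calls for truncated regression that grows with the dimension.

The model of [DGTZ19] has been extended to sparse coefficients [DRZ20] and to unknown variance [DSYZ21]. Plevrakis [Ple21] obtains polynomial time from an oracle alone, even for dependent data, when all but a few samples have survival probability at least $a$. These algorithms access $S$ at every gradient step.

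Other work removes the oracle by restricting both the complexity of $S$ and the distribution of the covariates [LMZ24, KMKC26, VW26]. This is consistent with Theorem 1, whose hard sets have more intervals than there are samples.

Our algorithm borrows several ideas. Conditioning on an unordered pair of responses to remove an unknown selection rule is the pairwise pseudolikelihood of Liang and Qin [LQ00], who credit Kalbfleisch. Comparing an observation with a symmetric perturbation of itself is conditional noise-contrastive estimation [CG18]. We also use leverage-score sampling [DMM06] and the standard recursion for stochastic approximation [NJLS09].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf I$ for the identity matrix, and $|T|$ for the Lebesgue measure of $T\subseteq\mathbb R$. A *unit cell* is an interval $[j,j+1)$ with $j\in\mathbb Z$. The letters $c$ and $K$ denote small and large absolute constants, which may change between occurrences. Running times count real arithmetic operations, elementary functions, uniform random draws and oracle calls. We treat spectral decompositions as exact polynomial-time operations.

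**Distributions.** Let $\phi$ be the standard normal density, and let $\mathcal N(\theta,1,S)$ be $\mathcal N(\theta,1)$ conditioned on $S$. Let $\mathrm{kl}(p,p')$ be the divergence between two Bernoulli laws. The logistic function $\sigma(t)=1/(1+e^{-t})$ satisfies
$$\sigma'=\sigma(1-\sigma),\qquad \tfrac14e^{-|t|}\le\sigma'(t)\le\min\{\tfrac14,e^{-|t|}\},\qquad \sigma'(t+x)\ge e^{-|x|}\sigma'(t).\tag{1}$$

**Matrix Chernoff Bounds** [Tro12, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $L$.

- If $\mathbb EY\succeq\mu\mathbf I$, then $Y\succeq(\mu/2)\mathbf I$ except with probability $ke^{-\mu/(8L)}$.
- If $\mathbb EY\preceq\mu\mathbf I$ and $t\ge6\mu$, then $\|Y\|\le t$ except with probability $k2^{-t/L}$.

**Projected SGD** [SB14, Theorem 14.8 and Section 14.4.1]. Given $N$ i.i.d. convex $G$-Lipschitz losses, averaged projected stochastic gradient descent on the ball of radius $R$ about the origin has expected excess risk at most $RG/\sqrt N$.

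## 3 Truncated Linear Regression with a Query Budget

An *instance* consists of fixed covariates $x^{(1)},\dots,x^{(n)}$, a vector $w^*$, and a measurable set $S$. Put $\theta_i=w^{*T}x^{(i)}$, and let $\alpha_i=\int_S\phi(y-\theta_i)\,dy>0$ be the survival probability of sample $i$. The responses $y^{(i)}\sim\mathcal N(\theta_i,1,S)$ are independent. Let $X=\frac1n\sum_ix^{(i)}x^{(i)T}$. The two assumptions of [DGTZ19] are as follows.

**Assumption 1 (Survival).** $\frac1n\sum_i\log(1/\alpha_i)\,x^{(i)}x^{(i)T}\preceq\log(1/a)\,X$.

**Assumption 2 (Thickness).** $X\succeq\mathbf I$, and $X\succeq\frac{\log k}{n}x^{(i)}x^{(i)T}$ for every $i$.

The condition in [DGTZ19] is $X\succeq b^2\mathbf I$. Dividing the covariates by $b$ reduces it to ours and replaces $(B,C,\varepsilon)$ by $(B/b,bC,b\varepsilon)$. The second part of Assumption 2 follows from the first whenever $\|x^{(i)}\|_\infty\le B$ and $n\ge B^2k\log k$.

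**Definition 1 (Query Complexity).** An instance is *admissible* if it satisfies Assumptions 1 and 2, $\|x^{(i)}\|_\infty\le B$ for all $i$, and $\|w^*\|\le C$. An estimator receives the samples and $a,\varepsilon,B,C$. It may use randomness and ask adaptive queries of the form "is $z\in S$?". We let $q^*$ be the least $q$ such that some estimator never asks more than $q$ queries and, on every admissible instance, outputs $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$.

Throughout the paper we assume
$$B\ge4,\qquad C\ge1,\qquad 0<a\le\tfrac15,\qquad0<\varepsilon\le\tfrac1{24},$$
and we write $R=BC\sqrt k$ and $m^*=\min\{k,1+R/\sqrt{\log n}\}$.

## 4 A Lower Bound on the Number of Queries

**Theorem 1.** *If $n\ge B^2k\log(2k)$, then*
$$q^*\ge c\,\frac{m^*}{a^2\varepsilon^2}.$$
*The bound holds even if $\alpha_i\ge a$ for every $i$ and $S$ is promised to be a union of $O(n^4)$ intervals.*

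The proof has three steps. We choose covariates that encode $m$ hidden signs. We then choose a random set that hides the signs from the samples. Finally we bound what the queries reveal. Set
$$\gamma=6\varepsilon\le\tfrac14,\qquad \ell=5a\le1,\qquad D=10\sqrt{\log n}.$$
Let $m$ be the largest power of two not exceeding $\max\{1,\min\{k/2,R/(3D)\}\}$. Then $m\ge cm^*$.

### 4.1 The Covariates

**Lemma 1.** *There are covariates satisfying Assumption 2 and $\|x^{(i)}\|_\infty\le B$, integers $j(i)$ with $|j(i)|<m$, and vectors $w_s$ of norm at most $C$, indexed by $s=(s_0,\dots,s_{m-1})\in\{\pm1\}^m$, such that*
$$w_s^Tx^{(i)}=j(i)D+\gamma s_{|j(i)|},\qquad \|w_s-w_{s'}\|^2=\frac{\gamma^2}{m}\,d_H(s,s').$$
*Here $d_H$ is the Hamming distance.*

### 4.2 The Random Truncation Set

For $|j|<m$, divide the interval $I_j=[jD-\ell,jD+\ell)$ into $M=\lceil Kn^3\rceil$ equal *pieces*. To the piece of $I_j$ with midpoint $jD+u$ assign the probability
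$$h=\tfrac12\exp(-\gamma s_{|j|}u).$$
We compare two experiments, in both of which $s$ is uniform.

- **Real experiment.** Include each piece in $S$ independently with its probability $h$. Then draw the responses from the model with parameters $w_s$ and $S$.
- **Ideal experiment.** Independently of $s$, draw each $y^{(i)}$ from $\mathcal N(j(i)D,1,I_{j(i)})$. Include in $S$ every piece that contains a response. Include every other piece independently with its probability $h$.

**Lemma 2.** *Let $Z=\int_{-\ell}^{\ell}\phi$ and $\bar\alpha=\frac12e^{-\gamma^2/2}Z$. Then $\bar\alpha\ge1.1a$. In the real experiment, with probability at least $0.99$,*
$$|\alpha_i/\bar\alpha-1|\le1/(100n)\quad\text{for all }i.\tag{2}$$
*The laws of $(s,S,y^{(1)},\dots,y^{(n)})$ in the two experiments are within total variation distance $0.03$.*

### 4.3 Proof of Theorem 1

Consider a correct estimator with $q$ queries. Under (2) every $\alpha_i$ is at least $a$, so the instance is admissible, and $S$ has $O(n^4)$ pieces. Hence the estimator succeeds with probability at least $0.66$ in the real experiment, and more than $0.6$ in the ideal one.

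Let $w_{\hat s}$ be a vector of the family that is nearest to $\hat w$. On success we have $\|w_{\hat s}-w_s\|\le2\varepsilon$, so Lemma 1 gives $d_H(\hat s,s)\le m/9$.

Define a *null experiment* by replacing every $h$ with $1/2$ in the ideal experiment. In it $\hat s$ is independent of $s$. By symmetry and Hoeffding's inequality, the event $d_H(\hat s,s)\le m/9$ then has probability $p_0\le\min\{1/2,e^{-0.3m}\}$.

The signs, the responses and the estimator's random choices have the same joint law in the ideal and null experiments. Condition on them. Each query either has an answer that is already determined, or inspects a new piece. In the second case it contributes divergence
$$\mathrm{kl}(h,\tfrac12)\le(2h-1)^2\le4\gamma^2\ell^2.$$
The chain rule and data processing now give
$$4\gamma^2\ell^2q\ \ge\ \mathrm{kl}(0.6,p_0)\ \ge\ \max\{0.02,\ 0.18m-\log2\}\ \ge\ m/200.$$
Since $\gamma\ell=30a\varepsilon$ and $m\ge cm^*$, the theorem follows. ∎

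**Remark (Censoring).** Suppose each covariate is resubmitted until its response survives, and the number of attempts is revealed. Theorem 1 still holds. Under (2), each count is within total variation distance $1/(100n)$ of a geometric variable with parameter $\bar\alpha$. The estimator can generate such variables itself, at a cost of $0.01$ in success probability. The success probability in the ideal experiment remains above $0.6$.

## 5 Estimating the Parameters with Few Queries

**Theorem 2.** *There is an absolute constant $K$ such that, if $n\ge(Bk/(a\varepsilon))^K$, then*
$$q^*\le K\,\frac{m^*}{a^2\varepsilon^2}.$$
*The estimator runs in time $\mathrm{poly}(n)$ for every measurable $S$.*

For smaller samples, put $\Lambda=1+\log(1/a)$ and
$$n_0=KB^2k\Lambda\left(\log(2k)+\frac1{a^2\varepsilon^2}\right),$$
where $K$ is a sufficiently large absolute constant.

**Theorem 3.** *If $n\ge n_0$, then*
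$$q^*=O\left(\min\left\{\frac{k}{a^2\varepsilon^2},\ \frac{R\log R}{a^9\varepsilon^2}\right\}\right).$$
*The estimator runs in time $\mathrm{poly}(n)$ for every measurable $S$.*

For the rest of the section, fix an admissible instance with $n\ge n_0$. Both theorems use the iteration of Section 5.4, which needs three inputs:

(a) an initial point (Section 5.1);

(b) a cheap substitute for the gradient (Section 5.2);

(c) an affine subspace passing close to the truth (Section 5.3).

### 5.1 Normalization and the Initial Point

Let $u_i=X^{-1/2}x^{(i)}$, $v^*=X^{1/2}w^*$ and $\rho=B^2k$. Then
$$\theta_i=u_i^Tv^*,\qquad \tfrac1n\textstyle\sum_iu_iu_i^T=\mathbf I,\qquad\|u_i\|^2\le\rho,\qquad|\theta_i|\le R,\qquad\|v^*\|\le R.$$
Since $X\succeq\mathbf I$, it suffices to estimate $v^*$ to error $\varepsilon$. Define
$$\omega_i=\max\{0,\,1+\log(\alpha_i/a)\}\in[0,\Lambda],\qquad\nu_i=\mathbb E(y^{(i)}-\theta_i)^2.$$
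We have $\mathbb E\exp((y^{(i)}-\theta_i)^2/4)\le\sqrt2/\alpha_i$, so Jensen's inequality gives $\nu_i\le4+4\log(1/\alpha_i)$. Also $\omega_i\ge\Lambda-\log(1/\alpha_i)$. Assumption 1 therefore implies
$$\tfrac1n\textstyle\sum_i\omega_iu_iu_i^T\succeq\mathbf I,\qquad\tfrac1n\sum_i\nu_iu_iu_i^T\preceq4\Lambda\mathbf I.\tag{3}$$

Assign each index to $A_1$ or $A_2$ by a fair coin. Let $v_{\rm ls}$ be the ordinary least squares estimate of $v^*$ from $A_1$.

**Lemma 3.** *With probability at least $0.98$,*
$$|A_1|\ge\frac n4,\qquad\sum_{i\in A_1}u_iu_i^T\succeq\frac n4\mathbf I,\qquad\sum_{i\in A_r}\omega_iu_iu_i^T\succeq\frac n4\mathbf I\quad(r=1,2),\tag{4}$$
*and $\|v_{\rm ls}-v^*\|^2\le12800\Lambda$.*

### 5.2 Gradient Estimation with Two Queries

The following procedure takes a response $y$ and a guess $\vartheta$ of its untruncated mean. Define
$$t_\vartheta(y,z)=(z-y)\Big(\vartheta-\frac{y+z}2\Big)=\log\frac{\phi(z-\vartheta)}{\phi(y-\vartheta)},\qquad f_\vartheta(y,z)=(z-y)(1+|t_\vartheta|)\,\sigma(t_\vartheta).$$

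> **Algorithm 1: Probe$(y,\vartheta)$.**
> 1. Choose $j\in\{0,\dots,\lceil\log_2(2/a)\rceil\}$ with probability $\frac122^{-3j/2}$. With the remaining probability, return $0$.
> 2. Draw a uniformly shifted grid of mesh $2^ja$. Let $I$ be the grid interval containing $y$, and let $J$ be the unit cell containing $y$.
> 3. Query $2^j$ independent uniform points of $I$. If none lies in $S\cap J$, return $0$.
> 4. Let $z$ be the first point in $S\cap J$. Return $2^{-3j/8}f_\vartheta(y,z)$.

The expected number of queries is at most $\frac12\sum_j2^{-j/2}<2$. The next definition records the properties we need. Its absolute constants $c_1$ and $K_1$ are fixed by the proof of Lemma 4.

**Definition 2 (Accurate Score).** A randomized procedure $\psi$ is *$\zeta$-accurate* if the following holds for every $i$ and every $\vartheta=\theta_i+\delta$. There is $\Gamma\in[c_1a^2\omega_i,\,3]$ such that
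$$\big|\mathbb E\psi(y^{(i)},\vartheta)-\Gamma\delta\big|\le\zeta\,(1+|\delta|+\sqrt{\nu_i}),\qquad\mathbb E\psi(y^{(i)},\vartheta)^2\le K_1a^2\Big(1+\frac{\delta^2+\nu_i}\Lambda\Big).$$

**Lemma 4.** *Probe is $0$-accurate.*

Queries can also be shared between steps, by running Probe on a sketch of $S$.

**Lemma 5.** *Let $0<\zeta\le1$. With $O\big(R\sqrt\Lambda\log(R\Lambda)/(a^4\zeta^2)\big)$ queries, made without looking at the responses, one can construct a union of intervals $\hat S$ with the following property. With probability at least $0.99$, Probe run with $\hat S$ in place of $S$ is $\zeta$-accurate.*

### 5.3 What the Samples Determine Without Queries

For two indices $i,j$ with responses $y,y'$, let
$$\mathbf z=\mathbf 1\{|y-y'|\le1\}\,(y-y')(u_i-u_j).$$

> **Algorithm 2: Subspace.**
> 1. Let $N=\lfloor n^{1/3}\rfloor$. Draw $2N$ independent uniform pairs from $A_1\times A_1$ and form their vectors $\mathbf z$.
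> 2. On the first $N$ vectors, run projected SGD for the loss $-\log\sigma(\mathbf z^Tv)$ over $\|v\|\le R$. Call the result $\bar v$.
> 3. Let $\hat H$ be the average of $\sigma'(\mathbf z^T\bar v)\,\mathbf z\mathbf z^T$ over the last $N$ vectors.
> 4. Return $\bar v+U$, where $U$ is spanned by the eigenvectors of $\hat H$ with eigenvalue at most $n^{-1/24}$.

**Lemma 6.** *For every $c_2>0$ there is $K$ such that the following holds. Suppose that the split satisfies (4), that $n\ge(Bk/(a\varepsilon))^K$, and that $R\le k\sqrt{\log n}$. Then, with probability at least $0.97$,*
$$\dim U\le1+24R/\sqrt{\log n}\qquad\text{and}\qquad\mathrm{dist}(v^*,\bar v+U)\le c_2a\varepsilon.$$

### 5.4 Stochastic Approximation on a Subspace

Let $\mathcal V$ be an affine subspace of dimension $d\ge1$, and let $\Pi$ be the orthogonal projector onto its direction space. Define a probability distribution on $\{1,\dots,n\}$ by
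$$\pi_i=\frac1{2n}\Big(1+\frac{\|\Pi u_i\|^2}d\Big).$$
Put $\lambda=c_1a^2/32$, $V=12K_1a^2d$, and $t_0=2+2V/(\lambda^2\Lambda)$.

> **Algorithm 3: Descent$(\mathcal V,\psi)$.** Let $v_0$ be the projection of $v_{\rm ls}$ onto $\mathcal V$, and let $T=\lceil K_2d/(a^2\varepsilon^2)\rceil$. For $t=0,\dots,T-1$:
> 1. Draw $i=i_t$ from $\pi$.
> 2. If $i\notin A_2$, or $i$ was drawn before, set $g_t=0$. Otherwise set $g_t=\psi(y^{(i)},u_i^Tv_t)\,\Pi u_i/(n\pi_i)$.
> 3. Set $v_{t+1}=v_t-\eta_tg_t$, where $\eta_t=2/(\lambda(t+t_0))$.
>
> Return $v_T$.

**Lemma 7.** *There are absolute constants $c_2\le 1/2$ and $K_2$ with the following property. Fix the split, $v_{\rm ls}$, $\mathcal V$ and $\psi$ independently of the responses in $A_2$. Suppose that the conclusions of Lemma 3 hold, that $\mathrm{dist}(v^*,\mathcal V)\le c_2a\varepsilon$, and that $\psi$ is $\zeta$-accurate with $\zeta\le c_2a^2\varepsilon/\sqrt\Lambda$. Then $\|v_T-v^*\|\le\varepsilon$ with probability at least $0.95$.*

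### 5.5 Proofs of Theorems 2 and 3

In every case the estimator splits the sample, computes $v_{\rm ls}$, runs Descent, and outputs $X^{-1/2}v_T$. When Probe uses the true oracle, we stop before exceeding $200T$ queries. By Markov's inequality this stop occurs with probability at most $0.01$.

**Proof of Theorem 3.** Take $\mathcal V=\mathbb R^k$. With $\psi=$ Probe, Lemmas 3, 4 and 7 give the bound $O(k/(a^2\varepsilon^2))$.

Alternatively, apply Lemma 5 with $\zeta=c_2a^2\varepsilon/\sqrt\Lambda$ and make no further queries. This costs
$$O\big(R\Lambda^{3/2}\log(R\Lambda)/(a^8\varepsilon^2)\big)=O\big(R\log R/(a^9\varepsilon^2)\big).$$
We run the option with the smaller budget. That budget is $O(n)$, so the running time is polynomial. The failure probability is at most $0.08$. ∎

**Proof of Theorem 2.** For large $K$ the hypothesis implies $n\ge n_0$. If $R>k\sqrt{\log n}$, then $m^*=k$ and Theorem 3 applies.

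Otherwise let $\mathcal V$ be the output of Subspace, enlarged to a line if it is a point. It depends on the responses only through $A_1$. By Lemma 6 it has dimension $O(m^*)$ and passes within $c_2a\varepsilon$ of $v^*$; we stop if the dimension bound fails. Descent with $\psi=$ Probe then uses $O(m^*/(a^2\varepsilon^2))$ queries. The total failure probability is at most $0.02+0.03+0.05+0.01<1/3$. ∎

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

First suppose $m\ge2$, and put $k'=k-m\ge k/2\ge2$. Let $h_0,\dots,h_{m-1}$ be the rows of a Hadamard matrix of order $m$. Take another Hadamard matrix, of order $L\in[k',2k')$, and let $z_1,\dots,z_L\in\{\pm1\}^{k'}$ be its rows restricted to the first $k'$ columns. Let $\mathbf 1\in\mathbb R^{k'}$ be the all-ones vector, and let $P=\mathbf 1\mathbf 1^T/k'$. Consider two lists of vectors, each containing both choices of sign:
$$\Big(2h_j,\ \pm\frac{Bj}m\mathbf 1\Big)\quad(0\le j<m),\qquad\qquad\big(2h_0,\ \pm2(\mathbf I-P)z_l\big)\quad(1\le l\le L).$$
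All entries are at most $B$ in absolute value, since $B\ge4$.

The average outer product of each list is block diagonal, because of the signs. For the first list it is at least $\mathrm{diag}(4\mathbf I,4P)$, since $m^{-3}\sum_{j<m}j^2\ge1/8$ and $B^2k'/8\ge4$. For the second list it is at least $\mathrm{diag}(0,4(\mathbf I-P))$.

Each list has length at most $4k\le n/2$. Repeat each list as many whole times as fit into $n/2$ positions, so that each fills at least $n/4$ positions. Fill the remaining positions with $(2h_0,0)$. Then $X\succeq\mathbf I$, and Assumption 2 holds because $n\ge B^2k\log k$.

Define
$$w_s=\Big(\frac\gamma{2m}\sum_js_jh_j,\ \ \frac{mD}{Bk'}\mathbf 1\Big).$$
The first list has means $\gamma s_j\pm jD$, and all other covariates have mean $\gamma s_0$. The first block of $w_s$ has norm $\gamma/2\le1/8$. The second has norm $mD/(B\sqrt{k'})\le\sqrt2\,C/3$. Hence $\|w_s\|\le C$. The distance formula follows from the orthogonality of the $h_j$.

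If $m=1$, use the same lists with $P=0$ and set the second block of $w_s$ to zero. The same conclusions hold. If $k=1$ there is no second block, and every covariate equals $2$. ∎

### A.2 Proof of Lemma 2

We have $\bar\alpha\ge e^{-1/32}\phi(1)\,\ell\ge0.23\ell\ge1.1a$. For $s_j=\pm1$,
$$\tfrac12e^{-\gamma s_ju}\,\phi(u-\gamma s_j)=\bar\alpha\,\phi(u)/Z.\tag{5}$$
Replacing $u$ in the exponential by the midpoint of its piece changes the left side by a factor between $e^{-1/M}$ and $e^{1/M}$.

*Survival probabilities.* Fix $s$ and $i$. The intervals other than $I_{j(i)}$ contribute to $\alpha_i$ at most
$$4\ell\sum_{r\ge1}\phi(rD-2)\le4\ell n^{-12}\le\bar\alpha/(400n).$$
In the real experiment, the contribution of $I_{j(i)}$ is a sum of $M$ independent terms in $[0,\ell/M]$. By (5) its mean is $\bar\alpha(1+O(1/M))$, and its variance is $O(\bar\alpha^2/M)$. Forcing at most $n$ pieces into $S$, as the ideal experiment does, changes it by $O(n\bar\alpha/M)$.

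By Chebyshev's inequality and a union bound over $i$, (2) fails with probability $O(n^3/M)$ in either experiment. In the ideal experiment, two responses share a piece with probability $O(n^2/M)$. We choose the constant in $M$ so that these probabilities sum to at most $0.01$.

*Total variation.* Take an outcome of the ideal experiment that satisfies (2) and has its responses in distinct pieces. Let $h^{(i)}$ be the probability assigned to the piece containing $y^{(i)}$. The factors for all other pieces cancel in the ratio of the two joint densities. By (5),
$$\frac{p_{\rm real}}{p_{\rm ideal}}=\prod_{i=1}^n\frac{h^{(i)}\,\phi(y^{(i)}-\theta_i)/\alpha_i}{\phi(y^{(i)}-j(i)D)/Z}\ \ge\ e^{-n/M}\prod_{i=1}^n\frac{\bar\alpha}{\alpha_i}\ \ge\ 0.98.$$
The total variation distance equals $\mathbb E_{\rm ideal}(1-p_{\rm real}/p_{\rm ideal})_+$, which is at most $0.02+0.01$. ∎

### A.3 Proof of Lemma 3

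The summands in (4) have norm at most $\Lambda\rho$, and $n\ge K\Lambda\rho\log(2k)$. By (3) and the Chernoff bounds, (4) holds with probability at least $0.99$. Condition on such a split, and put $b=\frac1n\sum_{i\in A_1}(y^{(i)}-\theta_i)u_i$. Then $\|v_{\rm ls}-v^*\|\le4\|b\|$.

For every unit vector $\mathbf e$, Cauchy–Schwarz and (3) give
$$(\mathbf e^T\mathbb Eb)^2\le\tfrac1n\textstyle\sum_i\nu_i(u_i^T\mathbf e)^2\le4\Lambda.$$
By independence, $\mathbb E\|b-\mathbb Eb\|^2\le n^{-2}\sum_i\nu_i\|u_i\|^2\le4\Lambda k/n$. Thus $\mathbb E\|v_{\rm ls}-v^*\|^2\le128\Lambda$, and Markov's inequality completes the proof. ∎

### A.4 An Auxiliary Lemma

**Lemma 8.** *Suppose $\omega_i>0$. There is a unit cell $J$ such that $\mu=|S\cap J|$ and $r=\mathrm{dist}(\theta_i,J)$ satisfy*
$$\mu\,\phi(r)\ge\frac{\alpha_ie^{-r}}5,\qquad\mu\ge\frac{\alpha_i}2e^{r^2/2-r}\ge\frac a{10},\qquad r<4\sqrt\Lambda.$$
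*Moreover, the set $\Omega=\{(y,z)\in(S\cap J)^2:|y-z|\ge\mu/4\}$ has area at least $\mu^2/2$.*

*Proof.* Write $\mu_J,r_J$ for these quantities in a general cell. We have $\alpha_i\le\sum_J\mu_J\phi(r_J)$ and $\sum_Je^{-r_J}\le1+2/(1-e^{-1})<5$. Hence some cell satisfies the first inequality.

The second follows from the first, because $\sqrt{2\pi}/5>1/2$ and $\alpha_i>a/e$. Since $\mu\le1$, it gives $r^2/2-r\le\log(2e/a)\le2\Lambda$, and so $r<4\sqrt\Lambda$. Finally, for each $y$ the condition $|y-z|<\mu/4$ excludes a set of $z$ of measure at most $\mu/2$. ∎

### A.5 Proof of Lemma 4

We drop the index $i$ and write $\xi=z-y$.

**Second moment.** At scale $j$ we have $|\xi|\le\min\{1,2^ja\}$, so $|f_\vartheta|\le2^ja\,(2+2^ja|\vartheta-y|)$. Since $2^j\le4/a$,
$$\mathbb E[\psi^2\mid y]\le\sum_j2^{-j/4}a^2\big(4+4^ja^2(\vartheta-y)^2\big)\le Ka^2\big(1+a^{1/4}(\vartheta-y)^2\big).$$
Now use $a^{1/4}\le K/\Lambda$ and $\mathbb E(\vartheta-y)^2\le2\delta^2+2\nu$. This bound holds whichever set answers the queries.

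**A symmetric kernel.** Given $j$, $I$ and $J$, the point $z$ has the constant sub-probability density $\Phi_j(|S\cap I\cap J|)$ on $S\cap I\cap J$, where
$$\Phi_j(x)=\frac1{2^ja}\sum_{l=0}^{2^j-1}\Big(1-\frac x{2^ja}\Big)^l.$$
For $0\le x\le2^ja$,
$$\frac1{a+x}\le\Phi_j(x)\le\frac1a,\qquad|\Phi_j'(x)|\le\frac1{a^2}.\tag{6}$$
The first inequality follows by summing the geometric series and using $(1-p)^N\le1/(1+Np)$.

It follows that $\mathbb E[\psi\mid y]=\int_S\kappa(y,z)f_\vartheta(y,z)\,dz$, where
$$\kappa(y,z)=\tfrac12\sum_j2^{-15j/8}\ \mathbb E_{\rm grid}\big[\mathbf 1\{z\in I\cap J\}\,\Phi_j(|S\cap I\cap J|)\big].$$
This kernel is symmetric in $y$ and $z$, and $\int_S\kappa(y,z)\,dz\le1$.

For $y,z$ in one unit cell $J$, take the least $j\ge0$ with $2^ja\ge2|\xi|$. Then $2^j\le\max\{1,4|\xi|/a\}$, and the two points share a grid interval with probability at least $1/2$. Therefore
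$$\kappa(y,z)\ge\frac{\max\{1,4|\xi|/a\}^{-15/8}}{4\,(a+|S\cap J|)}.\tag{7}$$

**The mean.** Write $t=t_\theta(y,z)$ and $t'=t_\vartheta(y,z)$, so that $t'-t=\xi\delta$. Write $\phi_y=\phi(y-\theta)$. Since $\phi_z/(\phi_y+\phi_z)=\sigma(t)$,
$$\phi_yf_\vartheta(y,z)+\phi_zf_\vartheta(z,y)=(\phi_y+\phi_z)\,\xi\,(1+|t'|)\big(\sigma(t')-\sigma(t)\big).$$
Symmetrizing the integral over $S\times S$ gives $\mathbb E\psi=\Gamma\delta$, where
$$\Gamma=\frac1\alpha\iint_{S\times S}\phi_y\,\kappa(y,z)\,\xi^2\chi\ dy\,dz,\qquad\chi=(1+|t'|)\,\frac{\sigma(t')-\sigma(t)}{t'-t}.$$
Here $\chi$ is extended by continuity to $t'=t$, and it is symmetric in $y$ and $z$. We claim that
$$\tfrac14e^{-2|t|}\le\chi\le3.\tag{8}$$

By (1), the difference quotient is at least $\sigma'(t)/(1+|t'-t|)$. Also $1+|t'-t|\le(1+|t|)(1+|t'|)$. These two facts give the lower bound.

For the upper bound, if $|t'-t|\ge|t'|/2$ then $\chi\le\frac14+2$. Otherwise $\sigma'\le e^{-|t'|/2}$ between $t$ and $t'$, so $\chi\le(1+|t'|)e^{-|t'|/2}\le2$. This proves (8), and hence $0\le\Gamma\le3$.

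**Lower bound on $\Gamma$.** Suppose $\omega>0$, and restrict the integral to the set $\Omega$ of Lemma 8. On $\Omega$ we have $\phi_y\ge\phi(r+1)$ and $|t|\le r+1$. The function $\xi^2\max\{1,4|\xi|/a\}^{-15/8}$ increases with $|\xi|$. Using (7), (8) and $\mu\ge a/10$,
$$\Gamma\ge c\,\frac{\phi(r)e^{-3r}}\alpha\cdot\frac{\mu^4\max\{1,\mu/a\}^{-15/8}}{a+\mu}\ge c\,\frac{\mu\phi(r)}\alpha\,e^{-3r}\,a^2\Big(\frac\mu a\Big)^{1/8}.$$
By Lemma 8 this is at least
$$c\,a^2(\alpha/a)^{1/8}\exp\big(r^2/16-33r/8\big)\ \ge\ c\,a^2(\alpha/a)^{1/8}.$$
Finally, $(\alpha/a)^{1/8}\ge1+\frac18\log(\alpha/a)\ge\omega/8$. ∎

### A.6 Proof of Lemma 5

Call a unit cell *relevant* if it meets $[-R-4\sqrt\Lambda,\,R+4\sqrt\Lambda]$. There are $L=O(R\sqrt\Lambda)$ relevant cells. Divide each into $M$ equal pieces and query one uniform point per piece. Let $\hat S$ be the union of the pieces with a positive answer.

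For the pieces $I$ of one cell, the variables $|\hat S\cap I|-|S\cap I|$ are independent and centered, and each has range $1/M$. By Hoeffding's maximal inequality, all their partial sums are at most $x$ in absolute value, except with probability $2e^{-2Mx^2}$. An interval has at most two incomplete pieces. So with probability at least $0.99$, every interval $I$ inside a relevant cell satisfies
$$\big||\hat S\cap I|-|S\cap I|\big|\le\eta:=K\sqrt{\log L/M}.$$

Let $\hat\psi$ be Probe run with $\hat S$. Let $\psi_0$ be Probe run with $S$, with its output set to zero when the cell of $y$ is not relevant. The proof of Lemma 4 applies to $\psi_0$, because the restricted kernel is still symmetric and the cell of Lemma 8 is relevant. So $\psi_0$ is $0$-accurate. The second-moment bound also holds for $\hat\psi$.

Both procedures return zero outside the relevant cells. Inside a cell, $|f_\vartheta|$ and $|\partial_zf_\vartheta|$ are at most $K(1+|\vartheta-y|)$. Integration by parts shows that the integrals of $f_\vartheta(y,\cdot)$ over $\hat S\cap I\cap J$ and over $S\cap I\cap J$ differ by at most $K\eta(1+|\vartheta-y|)$. Together with (6), this gives
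$$\big|\mathbb E[\hat\psi\mid y]-\mathbb E[\psi_0\mid y]\big|\le K\eta\,a^{-2}\,(1+|\vartheta-y|).$$
Since $\mathbb E|\vartheta-y^{(i)}|\le|\delta|+\sqrt{\nu_i}$, it suffices to take $M=\lceil K\log L/(a^4\zeta^2)\rceil$. ∎

### A.7 Proof of Lemma 6

In this proof, $x\lesssim y$ means that $x\le y\cdot p(\rho,R,1/a,1/\varepsilon)$ for a fixed polynomial $p$. Since $R\le k\sqrt{\log n}$ and $Bk/(a\varepsilon)\ge480$, a large $K$ makes each of the finitely many such factors below at most $n^{1/1000}$.

Some index is drawn twice with probability $O(N^2/n)\le0.01$. At this cost, we may give every drawn index a fresh response. The vectors $\mathbf z$ are then i.i.d., and $\|\mathbf z\|\le2\sqrt\rho$.

**The logistic model.** Condition on $i,j$ and on the unordered pair $\{y,y'\}$, with $|y-y'|\le1$. Exchanging the two responses replaces $\mathbf z$ by $-\mathbf z$ and multiplies their joint density by $e^{-\mathbf z^Tv^*}$. So the two orders have probabilities $\sigma(\pm\mathbf z^Tv^*)$. The excess risk of $v$ therefore equals
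$$\mathcal E(v)=\mathbb E\,\mathrm{kl}\big(\sigma(\mathbf z^Tv^*),\sigma(\mathbf z^Tv)\big).$$
By the SGD bound and Markov's inequality, $\mathcal E(\bar v)\lesssim n^{-1/6}$ with probability at least $0.99$.

**Distance.** Let $H(v)=\mathbb E\,\sigma'(\mathbf z^Tv)\,\mathbf z\mathbf z^T$, and put $H^*=H(v^*)$ and $\Delta=\bar v-v^*$. Taylor's formula and (1) give
$$\mathrm{kl}(\sigma(t),\sigma(t+x))\ge\sigma'(t)\,(e^{-|x|}+|x|-1)\ge\frac{\sigma'(t)\,x^2}{2+|x|}.$$
Since $|\mathbf z^T\Delta|\le4R\sqrt\rho$, we obtain $\Delta^TH^*\Delta\lesssim n^{-1/6}$.

Next, $|\sigma'(t)-\sigma'(t')|\le|\sigma(t)-\sigma(t')|$. Pinsker's inequality then gives $\|H(\bar v)-H^*\|\le4\rho\sqrt{\mathcal E(\bar v)}$. Also, the expected squared Frobenius norm of $\hat H-H(\bar v)$ is at most $\rho^2/N$. Hence, outside a further event of probability $0.01$,
$$\|\hat H-H^*\|\lesssim n^{-1/12}.\tag{9}$$
As $\|\Delta\|\le2R$, it follows that $\Delta^T\hat H\Delta\lesssim n^{-1/12}$. By the definition of $U$,
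$$\mathrm{dist}(v^*,\bar v+U)^2\le n^{1/24}\,\Delta^T\hat H\Delta\lesssim n^{-1/24}.$$
This is at most $(c_2a\varepsilon)^2$ for large $K$.

**Dimension.** For any vector $\mathbf e$,
$$\mathbf e^TH^*\mathbf e=\frac1{|A_1|^2}\sum_{i,j\in A_1}c_{ij}\big((u_i-u_j)^T\mathbf e\big)^2,$$
where
$$c_{ij}=\mathbb E\Big[\mathbf 1\{|y-y'|\le1\}\,(y-y')^2\,\sigma'\big((y-y')(\theta_i-\theta_j)\big)\Big]\ge0.$$

Put $D'=\sqrt{\log n}/12$. Suppose $\omega_i>0$ and $|\theta_i-\theta_j|\le D'$, and take the cell $J$ that Lemma 8 gives for $i$. On $S\cap J$, both response densities are at least $\phi(5\sqrt\Lambda+D')$. Restricting to $\Omega$,
$$c_{ij}\ge\frac{\mu^4}{32}\,\phi(5\sqrt\Lambda+D')^2\,\frac{e^{-D'}}4\ \ge\ c\,a^{54}e^{-3D'^2}=c\,a^{54}n^{-1/48}=:c_*.$$

Partition $[-R,R]$ into $m'\le1+2R/D'$ windows of length at most $D'$. For a window $W$, let $G_W=\{i\in A_1:\omega_i>0,\ \theta_i\in W\}$. The equations
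$$\textstyle\sum_{i\in G_W}u_i^T\mathbf e=0\qquad\text{for all }W$$
define a subspace $U'$ of codimension at most $m'$.

For a unit vector $\mathbf e\in U'$, put $T_W=\sum_{i\in G_W}(u_i^T\mathbf e)^2\le\rho|G_W|$. Then
$$\sum_{i,j\in G_W}\big((u_i-u_j)^T\mathbf e\big)^2=2|G_W|\,T_W\ge\frac{2T_W^2}\rho.$$
By (4) and $\omega_i\le\Lambda$, we have $\sum_WT_W\ge n/(4\Lambda)$. Cauchy–Schwarz now gives
$$\mathbf e^TH^*\mathbf e\ge\frac{c_*}{8\rho m'\Lambda^2}\gtrsim n^{-1/48}.$$
By (9), $\mathbf e^T\hat H\mathbf e>n^{-1/24}$ for every unit $\mathbf e\in U'$. Hence $U\cap U'=\{0\}$, and $\dim U\le m'$. ∎

### A.8 Proof of Lemma 7

We choose $c_2$ first, then $K_2$, and last the constant in $n_0$. Let $v^\circ$ be the projection of $v^*$ onto $\mathcal V$. Put $\beta=\|v^\circ-v^*\|\le c_2a\varepsilon$ and $\Delta_t=v_t-v^\circ$. Then $\|\Delta_0\|^2\le12800\Lambda$ and $\|v_t-v^*\|^2=\|\Delta_t\|^2+\beta^2$.

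**Unused samples.** Let $F_t\subseteq A_2$ be the set of indices not drawn before step $t$. Given the past, their responses still have their original laws. Let $\mathcal G_t$ be the event
$$\sum_{\tau<t}\omega_{i_\tau}\,\Pi u_{i_\tau}u_{i_\tau}^T\Pi\preceq\frac n8\mathbf I.$$
These events decrease with $t$, and $\mathcal G_t$ is determined before step $t$.

The summands are independent and have norm at most $\Lambda\rho$. Since $\pi_i\le\rho/(nd)$, the expected sum at $t=T$ is at most $(T\Lambda\rho/d)\mathbf I\preceq(n/50)\mathbf I$. The Chernoff bound and $n\ge n_0$ give $\mathbb P(\mathcal G_T)\ge0.99$. On $\mathcal G_t$, (4) implies
$$\tfrac1n\textstyle\sum_{i\in F_t}\omega_i(u_i^T\Delta_t)^2\ge\|\Delta_t\|^2/8.\tag{10}$$

**Drift.** Condition on a past in $\mathcal G_t$. Write $b_i=u_i^T\Delta_t$, $r_i=u_i^T(v^\circ-v^*)$ and $\delta_i=b_i+r_i$. Then
$$\mathbb E\,g_t^T\Delta_t=\tfrac1n\textstyle\sum_{i\in F_t}b_i\,\mathbb E\psi(y^{(i)},\theta_i+\delta_i).$$
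Apply Definition 2 to each term. Since $b_i\delta_i\ge(b_i^2-r_i^2)/2$, inequality (10) shows that the terms $\Gamma\delta_i$ contribute at least $2\lambda\|\Delta_t\|^2-\frac32\beta^2$. By Cauchy–Schwarz and (3), the error terms contribute in absolute value at most
$$\frac\zeta n\sum_i|b_i|\,(1+|\delta_i|+\sqrt{\nu_i})\le\zeta\big(\|\Delta_t\|^2+4\sqrt\Lambda\,\|\Delta_t\|\big)\le\lambda\|\Delta_t\|^2+\frac{8\zeta^2\Lambda}\lambda.$$
Here we used $\zeta\le\lambda/2$, which holds for small $c_2$. Decreasing $c_2$ further if necessary,
$$\mathbb E\,g_t^T\Delta_t\ge\lambda\|\Delta_t\|^2-\lambda\varepsilon^2/200.\tag{11}$$

**Variance.** We have $\|\Pi u_i\|^2/(n\pi_i)\le2\min\{d,\|\Pi u_i\|^2\}$. By (3), $\frac1n\sum_i\nu_i\|\Pi u_i\|^2\le4\Lambda d$. Therefore
$$\mathbb E\|g_t\|^2\le\frac{2K_1a^2}n\sum_i\Big(d+\frac{d\,\delta_i^2+\nu_i\|\Pi u_i\|^2}\Lambda\Big)\le V\Big(1+\frac{\|\Delta_t\|^2}\Lambda\Big).\tag{12}$$

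**Recursion.** Let $E_t=\mathbb E[\|\Delta_t\|^2\mathbf 1_{\mathcal G_t}]$. The choice of $t_0$ ensures $\eta_tV/\Lambda\le\lambda$. Expanding $\|\Delta_t-\eta_tg_t\|^2$, and using (11), (12) and $\mathcal G_{t+1}\subseteq\mathcal G_t$,
$$E_{t+1}\le\Big(1-\frac2{t+t_0}\Big)E_t+\frac2{t+t_0}\cdot\frac{\varepsilon^2}{100}+\frac{4V}{\lambda^2(t+t_0)^2}.$$
By induction,
$$E_t\le\frac{\varepsilon^2}{100}+\frac{\max\{t_0\|\Delta_0\|^2,\ 4V/\lambda^2\}}{t+t_0}.$$
The numerator is $O(\Lambda+V/\lambda^2)=O(d/a^2)$. So $E_T\le\varepsilon^2/50$ for large $K_2$. By Markov's inequality, $\|\Delta_T\|^2\le\varepsilon^2/2$ except with probability $0.04+0.01$. Since $\beta^2\le\varepsilon^2/2$, the lemma follows. ∎
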